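# Sensitivity Analysis of POMDP Solution Size: The Worst-Case Number of α-Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Models used for planning under uncertainty are rarely exact. In a Partially Observable Markov Decision Process (POMDP), a small error in the parameters has a small effect on the discounted value, yet it has been observed to make exact solution much slower. It is therefore important to know how large the solution of a perturbed model can become. In this paper we answer this question for the finite-horizon value function, up to a constant factor in the base of the exponential. With $n$ states, actions $A$, observations $Z$ and horizon $H$, at most $(e|A||Z|)^{(n-1)H}$ α-vectors are needed, whatever the real parameters are. For all $n\ge3$ and $|A|,|Z|\ge2$, a single stationary model needs at least $(|A|(|Z|-1))^{(n-1)(H-n+1)}$ of them at every horizon. The textbook bound is doubly exponential in $H$.

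Arbitrarily small, suitably chosen noise can cause the growth in our lower bound. Multiplicative noise in the rewards of a model with one α-vector suffices. With $n$ more observations, so does additive noise in the sensor of a fully observable model. We also show that if all parameters vary affinely in $k$ directions, one set of $2^{O(kH\log(H|A||Z|))}$ plans contains an optimal plan for every resulting model.

## 1 Introduction

POMDPs describe sequential decisions made from incomplete information, in fields such as maintenance, robotics and medicine. Their parameters come from data or expert judgment, so users need to know what changes when the parameters do. Ross, Izadi, Mercer and Buckeridge [13] bounded the change in value under additive and multiplicative perturbations. Later work has sharpened such bounds for MDPs [9] and studied how much sensor error a given POMDP policy tolerates [7].

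Ross et al. also reported a second kind of sensitivity. Small changes, especially to observations and rewards, sometimes made a model far slower to solve. They left the analysis of this effect open.

The cost of exact value iteration is governed by the number of α-vectors in the value function [14]. We know of three kinds of upper bound on this number.

- **Counting plans** gives the textbook bound, which is doubly exponential in $H$ [6].
- **Counting cells** uses the fact that a backup consists of Minkowski sums and convex hulls [17]. With two states, sizes add under both operations, which gives $(|A||Z|)^H$; see [5] for the general planar statement. With more states, sizes can multiply. Counting one level at a time, as is done for neural networks [2, 11], gives $(|A||Z|)^{O(nH^2)}$.
- **Counting digits** gives $(2HQ^{3H}+1)^n$ when all parameters are multiples of $1/Q$ in $[-1,1]$. This bound deteriorates without limit as perturbations become finer.

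These bounds do not determine the true growth, or even whether it is singly exponential for real parameters. Hardness results such as [12] let the number of states grow and do not address the question.

In this paper we show that, for $n\ge3$ and $|A|,|Z|\ge2$, the worst-case asymptotic growth factor per backup lies between
$$\big(|A|(|Z|-1)\big)^{n-1}\qquad\text{and}\qquad\big(e|A||Z|\big)^{n-1}.$$
No perturbation can exceed the second rate, and arbitrarily small perturbations of trivial models can reach the first. We also bound the number of plans needed when transitions, observations, rewards and the discount factor vary together. For fixed alphabets and $k$ parameters, this reduces the exponent of the level-by-level count from $O(kH^2)$ to $O(kH\log H)$.

Our upper bounds follow $k$ branches of the lookahead tree simultaneously, where $k$ is the number of parameters. We show that $k$ branches are again enough at the next level. The one-step count is a version of Weibel's reduction of large Minkowski sums to small subsums [16], proved by the Helly argument of generalized linear programming [1]. Its nonlinear form counts critical points, in the tradition of Warren [15]. The lower bound uses the fact that a contracting map can expand slopes, which also underlies an example of Kruglikov and Rypdal [8].

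## 2 POMDPs

A POMDP has a set $S$ of $n\ge2$ states, actions $A=\{1,\dots,|A|\}$ and a finite observation set $Z$. It has transition probabilities $T^a(s,s')$, observation probabilities $O(a,s',z)$, rewards $R(s,a)$, a discount factor $\gamma\in(0,1)$ and an initial belief $b_0$. We write $R_a$ for the column vector $R(\cdot,a)$ and define the matrices
$$P_{a,z}(s,s')=T^a(s,s')\,O(a,s',z).$$
We use unnormalized beliefs, which are nonnegative row vectors $x$. After action $a$ and observation $z$, the vector $x$ becomes $xP_{a,z}$.

A $t$-step *plan* $\pi$ consists of a first action and a $(t-1)$-step plan for each observation. Its value at $x$ is $x\alpha_\pi$, where $\alpha_\pi$ is its α-vector. The optimal value $V_t(x)=\max_\pi x\alpha_\pi$ satisfies $V_0=0$ and
$$V_t(x)=\max_{a\in A}\Big[xR_a+\gamma\sum_{z\in Z}V_{t-1}(xP_{a,z})\Big].\tag{1}$$
The *parsimonious set* $\Gamma_t$ is a smallest set of α-vectors whose maximum is $V_t$.

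We use two standard facts. First, a plan that is optimal at $x$ and at $x'$ is optimal on the segment between them, since $V_t$ is convex. Second, if a plan is optimal at $x$ and starts with $a$, then $a$ attains the maximum in (1), and the continuation after $z$ is optimal at $xP_{a,z}$.

Call two vectors *$t$-incompatible* if no $t$-step plan is optimal at both. A set of pairwise $t$-incompatible vectors has at most $|\Gamma_t|$ elements.

**Definition [13]:** A model $\hat M$ is an *$(\alpha,\beta,\delta)$-additive approximation* of $M$ if its transition, observation and reward entries differ from those of $M$ by at most $\alpha$, $\beta$ and $\delta$, respectively. It is an *$(\alpha,\beta,\delta)$-multiplicative approximation* if these numbers bound the relative differences.

## 3 Parameter Perturbations and Solution Size

In this section we consider families of POMDPs indexed by $\theta$ in a convex set $\Theta\subseteq\mathbb R^k$, with $k\ge1$. Fix a horizon $H$. For a history $h=(a_1,z_1,\dots,a_i,z_i)$ of length $|h|=i<H$, let
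$$r_{h,a}(\theta)=\gamma^i\,b_0P_{a_1,z_1}\cdots P_{a_i,z_i}R_a .$$
Set $F_h=0$ when $|h|=H$, and otherwise
$$Q_{h,a}=r_{h,a}+\sum_{z\in Z}F_{haz},\qquad F_h=\max_{a\in A}Q_{h,a}.\tag{2}$$
The *selected plan* $\sigma_h(\theta)$ takes the smallest maximizing action $a$ at $h$, and continues with $\sigma_{haz}(\theta)$ after observation $z$. Thus $\sigma_\emptyset(\theta)$ is an optimal $H$-step plan for the model $\theta$.

If $b_0$ alone, or $R$ alone, depends affinely on $\theta$, then each $r_{h,a}$ is affine. If all of $b_0,T,O,R,\gamma$ are affine in $\theta$, then each $r_{h,a}$ is a polynomial of degree at most $3H$. Our upper bounds use only (2) and the degrees of the $r_{h,a}$, so they also cover parameters that change over time.

### 3.1 General Bound

We first show that overlaying many convex partitions of $\mathbb R^k$ costs no more than overlaying them $k$ at a time.

**Lemma 1** *Let $\sigma_1,\dots,\sigma_m$, with $m\ge k$, map $\Theta$ to finite sets, and suppose that every fiber of every $\sigma_i$ is convex. For $I\subseteq\{1,\dots,m\}$, let $N(I)$ be the number of values taken by $(\sigma_i)_{i\in I}$. Then*
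$$N(\{1,\dots,m\})\le\sum_{|I|=k}N(I).$$

**Proof:** Choose one sample point for each value of $(\sigma_1,\dots,\sigma_m)$. Let $C_{i,y}$ be the convex hull of the sample points at which $\sigma_i=y$. This set is compact, and $\sigma_i=y$ throughout it.

Consider a joint value $\tau$. The set $\bigcap_i C_{i,\tau_i}$ is nonempty, compact and convex. Let $p$ be its unique point of least Euclidean norm. We claim that $p$ is also the point of least norm of $\bigcap_{i\in I}C_{i,\tau_i}$ for some $I$ of size $k$.

If $p=0$, any $I$ works. Otherwise, the sets $C_{i,\tau_i}$ and the open ball $\{\|\theta\|<\|p\|\}$ have no common point. By Helly's theorem, some subfamily of at most $k+1$ of these sets has no common point. This subfamily includes the ball, since the other sets all contain $p$. Its remaining members, padded to $k$ if necessary, give $I$.

The pair $(I,(\tau_i)_{i\in I})$ determines $p$. In turn, $p$ determines $\tau$, because $\tau_i=\sigma_i(p)$ for every $i$. □

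We now apply this lemma at every level of the lookahead tree.

**Theorem 1** *If all $r_{h,a}$ are affine in $\theta\in\mathbb R^k$, then the number of selected plans $\sigma_\emptyset(\theta)$ is at most*
$$\left(|A|^k\binom{k|Z|}{k}\right)^{H}\le\big(e|A||Z|\big)^{kH}.$$

**Proof:** We first check that each $\sigma_h$ has convex fibers. All the functions in (2) are convex. Suppose that $\sigma_h(\theta)=\sigma_h(\theta')=\pi$, and let $g$ be a history in the tree of $\pi$. The value of the subplan at $g$ is affine, is at most $F_g$, and equals $F_g$ at $\theta$ and $\theta'$. Hence it equals $F_g$ on the whole segment.

For an action $a$ smaller than the one that $\pi$ takes at $g$, the function $Q_{g,a}-F_g$ is then convex on the segment and negative at both ends. It is therefore negative throughout, and $\pi$ is selected on the segment.

Let $N_t$ be the largest number of values taken by $(\sigma_{h_1},\dots,\sigma_{h_k})$, over all $k$-tuples of histories of length $H-t$. Repetitions are allowed. Clearly $N_0=1$.

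For $t\ge1$, such a value consists of first actions $a_1,\dots,a_k$ and a joint value of the $k|Z|$ maps $\sigma_{h_ia_iz}$. Fix the actions. These maps are defined on all of $\Theta$ and have convex fibers, so Lemma 1 bounds the number of their joint values by $\binom{k|Z|}{k}N_{t-1}$. Summing over the actions,
$$N_t\le|A|^k\binom{k|Z|}{k}N_{t-1}.$$
Unfolding this recurrence and using $\binom mk\le(em/k)^k$ proves the theorem. □

The initial belief is itself an affine parameter, which gives our main upper bound.

**Theorem 2** *Every POMDP with $n$ states satisfies*
$$|\Gamma_H|\le\left(|A|^{n-1}\binom{(n-1)|Z|}{n-1}\right)^H\le B,\qquad B=\big(e|A||Z|\big)^{(n-1)H}.$$
*Incremental pruning computes $\Gamma_H$ with $O(H|A||Z|B^2)$ linear programs, each with $n+1$ variables and $O(B^2)$ constraints.*

**Proof:** Apply Theorem 1 with $\theta=b_0$ and $k=n-1$. The vectors of the selected plans represent $V_H$.

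Incremental pruning [4] forms the sum over $z$ in (1) one observation at a time, and then takes the union over actions. It prunes after each operation, using one linear program per candidate vector.

Each pruned set represents either some $V_t$ or a linear function plus $\gamma\sum_{z\in Z'}V_{t-1}(xP_{a,z})$, where $Z'\subseteq Z$. The latter is also an instance of (2): give every root action the subtree of $a$, and set the payoffs below observations outside $Z'$ to zero. Every pruned set thus has at most $B$ elements. Each of the $O(H|A||Z|)$ pruning steps therefore receives at most $B^2$ candidates. □

### 3.2 Bound for Perturbed Dynamics

When $T$, $O$ or $\gamma$ varies, the region where a plan is optimal need not be convex. We keep the same recursion and replace points of least norm by critical points. Assume that the $r_{h,a}$ are polynomials on $\mathbb R^k$ of degree at most $D$, where $D\ge1$.

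Let $I$ be a set of histories of equal length. A *pattern* $\omega$ on $I$ assigns a nonempty set $\omega_g\subseteq A$ to every history $g$ of length less than $H$ that equals or extends a member of $I$. The pattern of a point $\theta$ consists of the sets of maximizers in (2). Let $N'(I)$ count the patterns on $I$ that belong to some $\theta\in\mathbb R^k$.

For any pattern $\omega$, let $F^\omega_g$ be the value from $g$ of always taking the smallest action allowed by $\omega$. A *tie* of $\omega$ is a pair $(g,a)$ with $a\in\omega_g$ and $a\ne\min\omega_g$. Its polynomial is
$$f^\omega_{g,a}=r_{g,a}+\sum_zF^\omega_{gaz}-F^\omega_g .$$
Let $W_\omega$ be the common zero set of the tie polynomials. We call the tree *regular* if, for every pattern, the gradients of its tie polynomials are linearly independent at every point of $W_\omega$.

Besides Sard's theorem, we use two classical results.

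- For a smooth submanifold of $\mathbb R^k$ and almost every $\theta_0$, the function $\|\theta-\theta_0\|^2$ has only nondegenerate critical points on the submanifold [10, §6].
- A square polynomial system has at most as many nondegenerate real solutions as the product of its degrees [3, §11.5].

**Lemma 2** *For almost every choice of constants $c_{h,a}$, replacing $r_{h,a}$ by $r_{h,a}+c_{h,a}$ makes the tree regular. In a regular tree, the pattern of any point has at most $k$ ties, and whenever $|I|\ge k$,*
$$N'(I)\le(3D^2)^k\sum_{I'\subseteq I,\ |I'|=k}N'(I').$$

**Proof:** Fix a pattern $\omega$. For a tie $(g,a)$, the constant $c_{g,a}$ appears with coefficient one in $f^\omega_{g,a}$, and it appears in no other tie polynomial of $\omega$. Sard's theorem and Fubini's theorem give regularity for this pattern for almost all constants. There are finitely many patterns, so the first claim follows.

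Now assume regularity, and let $\omega$ be the pattern of a point $p$. Induction from the leaves gives $F_g(p)=F^\omega_g(p)$. Hence $p\in W_\omega$, and $\omega$ has at most $k$ ties.

Near $p$, actions outside $\omega_g$ remain strictly suboptimal. Setting $f^\omega_{g,\min\omega_g}=0$, we have there
$$F_g-F^\omega_g=\max_{a\in\omega_g}\Big[f^\omega_{g,a}+\sum_z\big(F_{gaz}-F^\omega_{gaz}\big)\Big].$$
By induction, the pattern of a point near $p$ depends only on the values of the tie polynomials of $\omega$. By regularity, these polynomials form part of a smooth coordinate system at $p$. Consequently, if $p$ is in the closure of the set of points with some pattern $\tau$, so is a neighborhood of $p$ in $W_\omega$.

Choose $\theta_0$ so that $\|\theta-\theta_0\|^2$ has only nondegenerate critical points on every $W_\omega$. If $\omega$ has tie polynomials $f_1,\dots,f_j$ with $j\le k$, these critical points give nondegenerate solutions $(\theta,\zeta)$ of
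$$f_1(\theta)=\dots=f_j(\theta)=0,\qquad \theta-\theta_0=\sum_{i=1}^j\zeta_i\nabla f_i(\theta).$$
There are therefore at most $D^{k+j}\le D^{2k}$ of them.

Consider a pattern $\tau$ counted by $N'(I)$. Let $p$ be a point nearest to $\theta_0$ in the closure of the set with pattern $\tau$, and let $\omega$ be the pattern of $p$. By the neighborhood property above, $p$ is a local minimum of the distance on $W_\omega$, so it is a critical point.

All ties of $\omega$ lie in the subtrees of some $I'\subseteq I$ with $|I'|=k$. The restriction of $\omega$ to $I'$ determines $W_\omega$. Thus there are at most $D^{2k}\sum_{I'}N'(I')$ possible points $p$.

Finally, $\emptyset\ne\tau_g\subseteq\omega_g$ for every $g$, by continuity. Given $p$, the number of possible patterns $\tau$ is at most
$$\prod_g\big(2^{|\omega_g|}-1\big)\le\prod_g3^{|\omega_g|-1}\le3^k.\qquad\square$$

**Theorem 3** *If $b_0,T,O,R$ and $\gamma$ are affine in $\theta\in\Theta\subseteq\mathbb R^k$, then the number of selected $H$-step plans is at most*
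$$\big(200\,H^2|A|^3|Z|\big)^{kH}.$$

**Proof:** Choose one sample point for each selected plan. Add $-a\epsilon^{|h|+1}$ to each $r_{h,a}$. This changes $Q_{h,a}$ by $-a\epsilon^{|h|+1}+O(\epsilon^{|h|+2})$. For small $\epsilon>0$, the previously selected action becomes the unique maximizer at every history and every sample point.

This property survives further small changes, so by Lemma 2 we may assume that the tree is regular. The sample points have distinct patterns, and it suffices to bound $N'(\{\emptyset\})$.

Let $N'_t$ be the maximum of $N'(I)$ over sets of at most $k$ histories of length $H-t$. Then $N'_0=1$. For $t\ge1$, a pattern counted by $N'(I)$ is specified by three choices.

1. The smallest maximizer at each member of $I$ can be chosen in at most $|A|^k$ ways.
2. The ties at members of $I$ are at most $k$ among at most $k|A|$ pairs. They can be chosen in at most $(e|A|)^k$ ways.
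3. There are at most $k|A||Z|$ children. By Lemma 2, their pattern can be chosen in at most $(3D^2)^k(e|A||Z|)^kN'_{t-1}$ ways. This bound is immediate if there are fewer than $k$ children.

Hence $N'_t\le(3e^2D^2|A|^3|Z|)^kN'_{t-1}$. Taking $D=3H$ and using $27e^2<200$ proves the theorem. □

In particular, $\theta$ may consist of all parameters of the model. For fixed $n$, $A$ and $Z$, one set of $2^{O(H\log H)}$ plans contains an optimal plan for every POMDP and every initial belief.

### 3.3 Lower Bound

We now construct a model that nearly attains Theorem 2. Its optimal action is controlled by one ratio of belief coordinates, which we call the slope. Each backup multiplies the number of switching points that we track by $|A|(|Z|-1)$. A special observation then creates $n-1$ branches whose slopes can be set independently.

Fix $n\ge3$, $K=|A|\ge2$, $\ell\ge1$ and $\gamma\in(0,1)$, and put $m=n-2$. The states are $+$, $-$ and $u_0,\dots,u_{m-1}$, with indices read modulo $m$. The observations are a special symbol $\circ$ and the *ordinary* symbols $1,\dots,\ell$.

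**Constants.** Choose distinct rationals $\kappa_1,\dots,\kappa_\ell$ with mean 1 and $|\kappa_z-1|\le1/(4K)$. The products $\kappa_za$ are distinct for distinct pairs $(z,a)$, since $|\kappa_za-a|\le1/4$.

Choose a prime $p$ that divides neither the numerator nor the denominator of any nonzero number among
$$3/2,\qquad a,\qquad a-a',\qquad \kappa_z,\qquad \kappa_za-\kappa_{z'}a'.$$
Set $\lambda=p/(10Kp+1)$. Then choose rationals $\eta$ and $q$, in this order, with
$$0<\eta<\frac{1-\gamma}{4K^3},\qquad \rho=\eta\lambda,\qquad \mu_j=\rho\Big(\frac{\rho\kappa_1}{\ell}\Big)^{j-1},\qquad 0<q<\frac{\mu_m}{3m}.$$

**Observations.** The sensor does not depend on the action. Put $o(+)=1-q$, $o(u_0)=1/2$, and $o(s)=1$ for the other states. For ordinary $z$, define
$$O(s,\circ)=1-o(s),\qquad O(\pm,z)=\frac{o(\pm)}{\ell},\qquad O(u_j,z)=\frac{o(u_j)\kappa_z}{\ell}.$$

**Transitions.** Let $T^a(u_j,u_{j-1})=\rho/o(u_{j-1})$. All remaining probability, in every row, goes to $+$ and $-$. It is split so that
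$$(1-q)T^a(s,+)-T^a(s,-)=d_a(s),\qquad d_a(\pm)=\pm\eta,\quad d_a(u_j)=-\eta a.$$
If $\nu(s)\le2\rho$ is the probability of moving from $s$ to a $u$-state, this means
$$T^a(s,+)=\frac{1-\nu(s)+d_a(s)}{2-q}.\tag{3}$$
Both $\nu(s)$ and $|d_a(s)|$ are at most $1/16$, and $q<1/2$. Thus (3) lies in $[7/16,17/24]$, and $T^a(s,-)>0$.

**Rewards.** Let $R(\pm,a)=\pm2a$ and $R(u_j,a)=-a^2$. Then $\|R\|_\infty=K^2$.

We call this model $M^*$. For $x\ge0$, put $U(x)=\sum_jx(u_j)$. When $U(x)>0$, define the *slope*
$$\operatorname{sl}(x)=\frac{x(+)-x(-)}{U(x)}.$$
If $z$ is ordinary and $x'=xP_{a,z}$, the definitions give
$$x'(+)-x'(-)=\frac\eta\ell\big(x(+)-x(-)-aU(x)\big),\qquad U(x')=\frac{\rho\kappa_z}{\ell}U(x).$$
Therefore
$$\operatorname{sl}(x)=\phi_{a,z}\big(\operatorname{sl}(xP_{a,z})\big),\qquad \phi_{a,z}(v)=a+\lambda\kappa_zv.\tag{4}$$
Let $J=[1,K+1]$. Since $\lambda\kappa_z(K+1)<1/4$, we have $\phi_{a,z}(J)\subset(a,a+1/4)\subset J$.

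**Lemma 3** *If $U(x)>0$ and $|\operatorname{sl}(x)-a|\le1/4$, then $a$ is the only optimal first action at $x$, for every horizon. This remains true for any sensor that does not depend on the action.*

**Proof:** With $v=\operatorname{sl}(x)$, the immediate reward of an action $a'$ is
$$xR_{a'}=U(x)\big(v^2-(v-a')^2\big).\tag{5}$$
Thus $a$ beats every other action by at least $U(x)/2$ in immediate reward.

The continuation value in (1) is the same function of $xT^{a'}$ for all actions $a'$. This function is a maximum of linear functions with coefficients bounded in absolute value by $K^2/(1-\gamma)$. By (3), $\|xT^a-xT^{a'}\|_1\le2\eta KU(x)$. The continuation values therefore differ by at most $2\eta K^3U(x)/(1-\gamma)<U(x)/2$. □

For a word $w=(a_1,z_1)\cdots(a_{t-1},z_{t-1})$ with ordinary observations, write $\phi_w=\phi_{a_1,z_1}\circ\cdots\circ\phi_{a_{t-1},z_{t-1}}$. Let $X_t$ be the set of the points $\phi_w(3/2)$ for all such words. These points lie in the interior of $J$.

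**Lemma 4** *The set $X_t$ has $(K\ell)^{t-1}$ elements. Two vectors whose slopes lie strictly on opposite sides of a point of $X_t$ are $t$-incompatible.*

**Proof:** With the convention $a_t=3/2$,
$$\phi_w(3/2)=\sum_{i=0}^{t-1}\lambda^i\,\kappa_{z_1}\cdots\kappa_{z_i}\,a_{i+1}.$$
For two different words, consider the first difference between their lists $a_1,(z_1,a_2),\dots,(z_{t-1},a_t)$. Say it is at position $i$, counting from zero. The earlier terms of the two sums cancel. By the choice of $p$, the terms of index $i$ differ by a number of $p$-adic valuation exactly $i$. All later terms have larger valuation. Hence the sums differ.

For the second claim, suppose that a plan is optimal at two vectors whose slopes are separated by $\phi_w(3/2)$. It is then optimal on the segment between them. The slope is continuous on this segment. So, for a small $\epsilon\in(0,1/2)$, the segment contains vectors with slopes $\phi_w(3/2-\epsilon)$ and $\phi_w(3/2+\epsilon)$.

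By (4) and Lemma 3, the plan must take the actions of $w$ along the observations of $w$, from both vectors. Its last action must then be optimal at both slopes $3/2\pm\epsilon$. By (5), only action 1 is optimal at the lower slope, and only action 2 at the higher one. This is a contradiction. □

We next consider the $m+1=n-1$ observation sequences
$$\mathbf z_0=1^m,\qquad \mathbf z_j=1^{j-1}\circ\quad(1\le j\le m),$$
where $1^i$ denotes $i$ repetitions of the symbol 1.

**Lemma 5** *For every $\mathbf v=(v_0,\dots,v_m)\in J^{m+1}$ there is a positive vector $x_{\mathbf v}$, continuous in $\mathbf v$, with the following property. Every optimal plan at $x_{\mathbf v}$ of horizon greater than $m$ takes action 1 before each observation of $\mathbf z_j$, and the resulting vector has slope $v_j$.*

**Proof:** Let $\bar v=\phi_{1,1}^m(v_0)\in(1,5/4)$. We look for a vector of the form
$$x(-)=1,\qquad x(+)=1+\bar v\sum_{j=1}^m\xi_j,\qquad x(u_j)=\xi_j>0\quad(1\le j\le m).$$
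Its slope is $\bar v$. After $i\le m$ steps with action 1 and observation 1, its slope is $\phi_{1,1}^{m-i}(v_0)$. Lemma 3 forces action 1 for $i<m$. This proves the claim about actions, and the claim about the slope for $j=0$.

Only $+$ and $u_0$ can emit $\circ$. After $\mathbf z_j$ with $j\ge1$, the mass at $u_0$ is $\mu_j\xi_j$. The mass at $+$ is $qL_j(x)$, where
$$L_j(x)=\big(xP_{1,1}^{\,j-1}T^1\big)(+)$$
is a linear form with coefficients in $(0,1]$. It remains to solve
$$\xi_j=\frac{q}{\mu_jv_j}L_j(x),\qquad 1\le j\le m.$$
Substituting the form of $x$ gives a system $\xi=c+C\xi$. The vector $c$ is positive. The entries of $C$ are nonnegative and at most $3q/\mu_m<1/m$. Hence $\xi=\sum_{i\ge0}C^ic$ is a positive solution, and it is continuous in $\mathbf v$. □

**Theorem 4** *For all $n\ge3$, $|A|,|Z|\ge2$ and $\gamma\in(0,1)$, there is a stationary POMDP with rational $T$, $O$ and $R$ such that, for every $H$,*
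$$|\Gamma_H|\ge\big(|A|(|Z|-1)\big)^{(n-1)(H-n+1)}.$$

**Proof:** Take $M^*$ with $\ell=|Z|-1$. We may assume $H\ge n-1=m+1$, since otherwise the bound is below one.

After $\mathbf z_j$, there remain $t_j\ge H-m$ steps. By Lemma 4, $X_{t_j}$ cuts $J$ into more than $(K\ell)^{H-m-1}$ intervals. Choose one interior point from each interval, and let $v_j$ range over these points.

This gives at least $(K\ell)^{(m+1)(H-m-1)}$ tuples $\mathbf v$. Two of them differ in some coordinate $j$. If one plan were optimal at both of their vectors $x_{\mathbf v}$, then by Lemma 5 its continuation after $\mathbf z_j$ would be optimal at two vectors whose slopes are separated by a point of $X_{t_j}$. Lemma 4 excludes this. The vectors $x_{\mathbf v}$ are therefore pairwise $H$-incompatible. □

### 3.4 Additive Bound

We now show that this growth can be caused by noise. In the additive case, the starting point can be an ordinary MDP.

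**Theorem 5** *Let $n\ge3$, $|A|\ge2$, $|Z|\ge n+2$ and $\gamma\in(0,1)$. There is a fully observable model with $|\Gamma_H|\le|A|$ for all $H$ that has, for every $\beta\in(0,1]$, a $(0,\beta,0)$-additive approximation with*
$$|\hat\Gamma_H|\ge\big(|A|(|Z|-n-1)\big)^{(n-1)(H-n+1)}\quad\text{for all }H.$$

**Proof:** Take the transitions and rewards of $M^*$ with $\ell=|Z|-n-1$. Use the other $n$ symbols for a sensor that reports the new state exactly. The optimal continuation after the first step then does not depend on the initial belief, so $|\Gamma_H|\le|A|$.

The perturbed sensor reports the state with probability $1-\beta$, and otherwise uses the sensor of $M^*$. No entry changes by more than $\beta$. Lemma 3 still applies. The matrices $P_{a,z}$ for $z\in\{\circ,1,\dots,\ell\}$ are those of $M^*$ multiplied by $\beta$, which does not affect slopes. The proofs of Lemmas 4 and 5 and of Theorem 4 therefore carry over. □

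### 3.5 Multiplicative Bound

Multiplicative noise can have the same effect on the size of the solution. It can also produce many different optimal plans within an arbitrarily small neighborhood.

**Theorem 6** *Let $|A|,|Z|\ge2$ and $\gamma\in(0,1)$.*

1. *For every $n\ge3$, there is an $n$-state model with $|\Gamma_H|=1$ for all $H$ that has, for every $\delta>0$, a $(0,0,\delta)$-multiplicative approximation satisfying the lower bound of Theorem 4.*
2. *For every $k\ge2$, there is a model with $k+2$ states with the following property. For every $\alpha>0$ there is $c_\alpha>0$ such that, for all $H$, it has at least $c_\alpha(|A|(|Z|-1))^{kH}$ different $(\alpha,0,0)$-multiplicative approximations, no two of which share an optimal $H$-step plan. They differ only in one transition distribution, which has $k$ free parameters.*

**Proof:** For the first part, take the dynamics of $M^*$ and make all rewards equal to 1. All plans then have the same α-vector. The perturbed rewards $1+\delta R/K^2$ have the same optimal plans as $M^*$.

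For the second part, take $M^*$ with $k+1$ states and add an initial state with reward zero. Under every action, this state moves into $M^*$ according to a distribution $\theta$. Let $\theta_{\mathbf v}(s)$ be proportional to $x_{\mathbf v}(s)/O(s,1)$. This distribution is positive and continuous in $\mathbf v$. If the first observation is 1, the resulting vector is proportional to $x_{\mathbf v}$.

Let $v^*\in J$ be the fixed point of $\phi_{1,1}$, and take $\theta_{(v^*,\dots,v^*)}$ as the unperturbed model. The intervals $J_i=\phi_{1,1}^i(J)$ shrink to $v^*$. For some $i$ depending on $\alpha$, every $\mathbf v\in J_i^{\,k}$ therefore gives an $(\alpha,0,0)$-multiplicative approximation.

For $t>i$, the interior of $J_i$ contains the $(K\ell)^{t-1-i}$ points of $\phi_{1,1}^i(X_{t-i})\subseteq X_t$. Repeating the proof of Theorem 4 inside $J_i$, with horizon $H-1$, gives at least $(K\ell)^{k(H-k-1-i)}$ models with no shared optimal plan. If this exponent is negative, the bound is trivial. □

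For fixed $k$, $A$ and $Z$, the second part shows that the exponent in Theorem 3 is optimal up to a factor $O(\log H)$.

## 4 Numerical Illustration

We compare the bounds at the dimensions of the grid problem used in [13], which has 16 states, 4 actions and 2 observations. Table 1 evaluates the formulas and does not report an experiment. Its last row concerns $M^*$, and not the grid itself.

**Table 1. Base-10 logarithms of bounds on the worst-case size of $\Gamma_H$.**

| bound | $H=20$ | $H=50$ | $H=100$ |
|---|---|---|---|
| number of plans | $6.3\times10^5$ | $6.8\times10^{14}$ | $7.6\times10^{29}$ |
| upper bound (Theorem 2, binomial form) | 345 | 862 | 1723 |
| lower bound (Theorem 4) | 45 | 316 | 767 |

## 5 Discussion

The value of a POMDP and the size of its solution respond very differently to noise. In Theorem 5, the bounds of [13] show that the change in value tends to zero with $\beta$. Our lower bound on the number of α-vectors does not depend on $\beta$ at all. The slowdown reported in [13] can thus be unavoidable for any solver that lists the exact value function. Theorem 2 limits how severe it can be, independently of numerical precision.

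Our lower bounds concern chosen perturbations and exact solutions. They make no claim about random noise, approximate planning, or finding one action at one belief. They also require at least three states.

Two gaps remain. The bases in Theorems 2 and 4 differ by the factor $e|Z|/(|Z|-1)\le2e$. We also do not know whether the factor $H^2$ in Theorem 3 can be replaced by a constant.

Theorem 1 applies beyond POMDPs. A formula of depth $\Delta$, built from affine functions of $k$ variables by binary sums and maxima, is an instance of (2) with $|A|=|Z|=2$ and $H=\Delta+1$. It therefore has at most $8^{k(\Delta+1)}$ linear pieces.

## 6 Conclusion

We have studied how much a perturbation can enlarge the exact finite-horizon solution of a POMDP. With at least three states, two actions and two observations, the worst-case asymptotic growth factor per backup is $\big(\Theta(|A||Z|)\big)^{n-1}$, with absolute constants. Arbitrarily small reward noise can produce growth of this order. So can sensor noise in a fully observable model, if $n$ further observations are available. When the dynamics also vary in $k$ directions, $2^{O(kH\log(H|A||Z|))}$ plans suffice for the whole family.
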